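\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof of the error expansions for kernel density estimation with length-biased data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel density estimator for length-biased data is a ratio of two dependent sums. Borrajo, Gonz\'alez-Manteiga and Mart\'inez-Miranda obtained its mean and variance with remainders of order $1/n$, and hence its mean squared error, through a high-order expansion of that ratio. We give a short, self-contained proof of their theorem. Conditioning on one or two observations gives the first two moments exactly, and the rest follows from one scalar inequality that involves neither the kernel nor the bandwidth. The argument needs two inverse moments of the observations instead of six.
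\end{abstract}

\section{Introduction}

In many sampling schemes large units are more likely to be recorded than small ones. Let $X$ be a positive variable with density $f$ and finite mean $\mu$. The data are length-biased when they are drawn from
\[
f_Y(x)=\frac{xf(x)}{\mu},\qquad x>0 .
\]
To recover $f$, each observation is weighted by its reciprocal. Since $\mu$ is unknown, the weights must be divided by their sum, and this random denominator is the obstacle to computing moments.

The weighted empirical distribution goes back to \citet{Cox1969}. \citet{Jones1991} smoothed it with a kernel and gave the leading terms of the bias and variance. These terms can be found by replacing the estimated mean by $\mu$, but $\sqrt n$-consistency alone does not justify that replacement inside an expectation. \citet[Theorem 2.1]{Borrajo2017} established the expansions with $O(1/n)$ remainders, and built their bandwidth selectors on this result. Theirs is the only earlier proof of those remainders that we know. It applies the linearisation of \citet{Collomb1976} to the estimator and again to its square, and bounds three families of mixed moments.

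The estimator is also a self-normalised importance sampling average, but the general results on such averages do not give the theorem. With bandwidth $h$, Theorem 2.1 of \citet{Agapiou2017} bounds the bias due to normalisation by $O(1/(nh))$ and the variance by $O(1/(nh^2))$, losing a factor $1/h$ in each. \citet{Deligiannidis2024} prove moment bounds and find the limiting bias for a fixed test function, whereas here the test function changes with $n$.

Our ingredients are known. The identity we use for the mean is the usual formula for the density of a draw in sampling-importance resampling; see \citet{Skare2003} for the relative error of that density and \citet{Phan2026} for a recent use of the formula. Our scalar inequality is a version, explicit in the shift, of the inverse moment approximations studied by \citet{Garcia2001}, \citet{Wu2009} and \citet{Sung2010}. As in the second of these papers it rests on an exponential inequality, here the lower tail bound of \citet{Maurer2003}. The contribution of this note is to apply the conditioning to both moments before making any approximation, which separates the denominator from the bandwidth. All these ingredients are proved below.

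Section 2 states the theorem and its integrated version. Section 3 compares the two proofs, and Section 4 treats other weight functions. The proofs are in the appendices; Appendix A contains the whole proof of the theorem.

\section{Theoretical developments}

Given independent observations $Y_1,\ldots,Y_n$ from $f_Y$, the estimator of \citet{Jones1991} is
\[
\hat f_h(y)=\frac{\sum_{i=1}^n Y_i^{-1}K_h(y-Y_i)}{\sum_{i=1}^n Y_i^{-1}},
\qquad K_h(u)=\frac1hK\Big(\frac uh\Big).
\]
We keep the notation of \citet{Borrajo2017}: $\circ$ is convolution, $\gamma(x)=\mu f(x)/x$, $R(K)=\int K^2$, $\mu_2(K)=\int u^2K(u)\,du$ and $\textup{MSE}(h,y)=E[(\hat f_h(y)-f(y))^2]$. Both $f$ and $\gamma$ are zero on $(-\infty,0]$. For a fixed $y>0$, consider these conditions:
\begin{itemize}
\item[(A.1)] $c=E[1/X]<\infty$;
\item[(A.2)] $K(u)$ and $uK(u)$ are bounded, $\int u^2|K(u)|\,du<\infty$, $\int K=1$ and $\int uK(u)\,du=0$;
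\item[(A.3)] $h\to0$ and $nh\to\infty$;
\item[(A.4)] $f$ is continuous at $y$;
\item[(A.5)] $f$ is twice continuously differentiable near $y$, and either $f$ is bounded or $u^3K(u)\to0$ as $|u|\to\infty$.
\end{itemize}

\begin{theorem}\label{th:main}
If (A.1) to (A.4) hold, then
\begin{align}
E[\hat f_h(y)]&=(K_h\circ f)(y)+O(1/n),\label{eq:mean}\\
\Var[\hat f_h(y)]&=n^{-1}\big[(K_h^2\circ\gamma)(y)-(K_h\circ f)^2(y)\big]+O(1/n).\label{eq:var}
\end{align}
If (A.5) also holds, then
\begin{equation}\label{eq:mse}
\textup{MSE}(h,y)=\frac14h^4f''(y)^2\mu_2^2(K)+\frac{\gamma(y)}{nh}R(K)+o\Big(h^4+\frac1{nh}\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:hyp}
These are the conclusions of Theorem 2.1 of \citet{Borrajo2017}. That theorem also assumes $E[Y_1^{-2\nu}]<\infty$ for some $\nu\ge3$, while (A.1) amounts to $E[Y_1^{-2}]<\infty$.

We have written out the standard smoothing conditions that are implicit there. The original proof uses that $K$ is bounded, and invokes Theorem 2.1 of \citet{Cacoullos1966}, which requires $h\to0$ and $uK(u)\to0$. It also takes from the unweighted theory the expansion
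\begin{equation}\label{eq:taylor}
(K_h\circ f)(y)=f(y)+\tfrac12h^2\mu_2(K)f''(y)+o(h^2).
\end{equation}
We use (A.5) only to prove \eqref{eq:taylor}, so any other condition ensuring \eqref{eq:taylor} may replace it. Neither tail condition can simply be deleted: Appendix C shows that \eqref{eq:mean} can fail if $uK(u)$ is unbounded, and that \eqref{eq:mse} can fail without the second half of (A.5). The need for kernel decay in the unweighted case is discussed by \citet{Skorski2019}.
\end{remark}

The error bounds in our proof can be integrated over $y$. This gives the expansion of $\textup{MISE}(h)=\int_{\mathbb R}\textup{MSE}(h,y)\,dy$ in Corollary 2.2 of the same paper.

\begin{corollary}\label{cor:mise}
Assume (A.1) to (A.3), and let $f$ be twice continuously differentiable on $\mathbb R$ with $R(f'')<\infty$. Then
\[
\textup{MISE}(h)=\frac14h^4\mu_2^2(K)R(f'')+\frac{R(K)\mu c}{nh}+o\Big(h^4+\frac1{nh}\Big).
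\]
\end{corollary}

\section{Conclusions}

Expanding the ratio produces products of the numerator, or of the estimator itself, with powers of the centred denominator. Each product depends on $h$ and needs its own bound, and separating the factors by H\"older's inequality calls for high moments.

Conditioning avoids all these terms. Once the one or two observations that enter the kernel are fixed, the only random quantity left is the sum of the other weights. Its inverse moments are controlled by Lemma \ref{lem:inv}, using only the mean and variance of a weight. That lemma serves for the mean, the variance and the integrated error.

\section{Further extensions}

Suppose that the data have density $\omega f/\mu_\omega$, where $\omega>0$ is known and $\mu_\omega=E[\omega(X)]<\infty$, and replace $Y_i^{-1}$ by $\omega(Y_i)^{-1}$ in the estimator. Assume that $c_\omega=E[1/\omega(X)]<\infty$ and that $\omega$ is continuous at $y$. Then Theorem \ref{th:main} and Corollary \ref{cor:mise} hold with $\gamma=\mu_\omega f/\omega$ and with $\mu_\omega c_\omega$ in place of $\mu c$. In the proofs one takes $w=\mu_\omega/\omega$ and chooses the interval $I$ so that $w$ and $1/w$ are also bounded on it. Nothing else changes. The bootstrap and pilot bandwidth theorems of \citet{Borrajo2017} are separate results and are not treated here.

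\appendix

\section{Proof of Theorem \ref{th:main}}

Put $w(x)=\mu/x$ and $W_i=w(Y_i)$. Then $wf_Y=f$ and $wf=\gamma$, so $E[W_i]=1$ and $\rho:=E[W_i^2]=\mu c<\infty$. For $j,k\in\{1,2\}$, $n\ge2$ and $t>0$, define
\[
r_{jk}(t)=E\bigg[\Big(\frac{n}{t+W_{j+1}+\cdots+W_n}\Big)^{k}\bigg].
\]

\begin{lemma}\label{lem:inv}
There is a constant $C$, depending only on $\rho$, such that
\[
\frac{k(j-t)}{n}\le r_{jk}(t)-1\le\frac{C(1+t^{-k})}{n}.
\]
\end{lemma}

\begin{proof}
Let $B=(W_{j+1}+\cdots+W_n)/n$, so that $r_{jk}(t)=E[(B+t/n)^{-k}]$, $E[1-B]=j/n$ and $E[(1-B)^2]\le(\rho+1)/n$. For $b>0$, the difference $b^{-k}-1-k(1-b)$ equals $(1-b)^2/b$ if $k=1$ and $(1-b)^2(1+2b)/b^2$ if $k=2$. It is nonnegative, which gives the lower bound on taking $b=B+t/n$. It is at most $8(1-b)^2$ when $b\ge1/2$. Considering $B\ge1/2$ and $B<1/2$ separately, we get
\[
(B+t/n)^{-k}\le 1+k(1-B)+8(1-B)^2+(n/t)^k\,\mathbf 1\{B<1/2\}.
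\]
It remains to check that $P(B<1/2)=O(n^{-3})$. With $s=1/(2\rho)$ we have $E[e^{-sW_1}]\le1-s+\rho s^2/2\le e^{-3s/4}$, so Markov's inequality gives
\[
P(B<1/2)\le e^{sn/2}e^{-3s(n-2)/4}=e^{-(n-6)/(8\rho)}.\qedhere
\]
\end{proof}

From now on $C$ may change from line to line, but never depends on $n$ or $h$. Write
\[
\kappa(x)=K_h(y-x),\qquad v=w+\frac1w,\qquad m=\int\kappa f=(K_h\circ f)(y),\qquad J=\int|\kappa|vf,
\]
with integrals over $(0,\infty)$. Note that $v\ge2$, $\int vf=\rho+1$ and $|m|\le J$.

\medskip
\noindent\textit{Mean and variance}

\noindent The estimator is the sum of the $n$ bounded, exchangeable terms $W_i\kappa(Y_i)/(W_1+\cdots+W_n)$. Conditioning on $Y_1$, or on $(Y_1,Y_2)$ for the cross products, gives the exact formulae
\begin{align}
E[\hat f_h(y)]&=\int\kappa f\,r_{11}(w),\label{eq:exact}\\
E[\hat f_h(y)^2]&=\frac1n\int\kappa^2\gamma\,r_{12}(w)
+\frac{n-1}{n}\iint(\kappa f)(x)\,(\kappa f)(z)\,r_{22}\big(w(x)+w(z)\big)\,dx\,dz.\notag
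\end{align}
For $t=w(x)+w(z)$, each of $1$, $t$ and $t^{-2}$ is at most $v(x)v(z)$. The lemma therefore yields
\[
|r_{11}(w)-1|\le\frac{Cv}{n},\qquad
\big|r_{22}\big(w(x)+w(z)\big)-1\big|\le\frac{Cv(x)v(z)}{n}.
\]
Thus the mean is $m+O(J/n)$, and its square and the double integral are both $m^2+O(J^2/n)$. Subtracting, we obtain
\begin{equation}\label{eq:key}
E[\hat f_h(y)]=m+O\Big(\frac Jn\Big),\qquad
\Var[\hat f_h(y)]=\frac1n\int\kappa^2\gamma\,r_{12}(w)+O\Big(\frac{J^2}{n}\Big).
\end{equation}
This holds for all $y\in\mathbb R$ and $h>0$, with constants depending only on $\rho$.

By (A.4), $f$ is bounded on some interval $I=[y-\delta,y+\delta]\subset(0,\infty)$, and so is $v$. By (A.2), (A.3), the lemma and $r_{12}\ge0$,
\[
\begin{array}{lll}
\text{on } I: & |\kappa|\le C/h\le Cn, & w\,|r_{12}(w)-1|\le Cv/n;\\[4pt]
\text{off } I: & |\kappa|\le\delta^{-1}\sup_u|uK(u)|\le C,\quad & w\,|r_{12}(w)-1|\le Cv.
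\end{array}
\]
Splitting $J$ in the same way gives $J\le C\int|K|+C\int vf=O(1)$. In both rows the product of the two bounds is at most $Cv$. Since $\gamma=wf$, it follows that
\[
\Big|\int\kappa^2\gamma\,r_{12}(w)-(K_h^2\circ\gamma)(y)\Big|\le C\int|\kappa|vf=O(1).
\]
As $m^2/n=O(1/n)$, formulae \eqref{eq:mean} and \eqref{eq:var} now follow from \eqref{eq:key}.

\medskip
\noindent\textit{Mean squared error}

\noindent What remains is the classical deterministic calculation; compare \citet{Parzen1962}. Since $\kappa$ is bounded off $I$ and $\gamma$ is integrable, dominated convergence gives
\[
h(K_h^2\circ\gamma)(y)=\int_{|hu|\le\delta}K^2(u)\gamma(y-hu)\,du+O(h)\longrightarrow R(K)\gamma(y).
\]
By \eqref{eq:var}, the variance is therefore $R(K)\gamma(y)/(nh)+o(1/(nh))$.

Assume (A.5). If $f$ is bounded, then $q(z)=[f(y+z)-f(y)-zf'(y)]/z^2$ is bounded and tends to $f''(y)/2$ as $z\to0$. By dominated convergence,
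\[
h^{-2}\big(m-f(y)\big)=\int_{\mathbb R}u^2K(u)q(-hu)\,du\longrightarrow\tfrac12\mu_2(K)f''(y),
\]
which is \eqref{eq:taylor}. If instead $u^3K(u)\to0$, apply this argument to the bounded function $f\mathbf 1_I$. Doing so changes $m$ by at most $h^2\delta^{-3}\sup_{|u|\ge\delta/h}|u^3K(u)|=o(h^2)$, so \eqref{eq:taylor} holds again. By \eqref{eq:mean}, the bias is $\frac12h^2\mu_2(K)f''(y)+o(h^2)+O(1/n)$. Adding its square to the variance proves \eqref{eq:mse}.\qed

\section{Proof of Corollary \ref{cor:mise}}

Regard $m$ and $J=|K_h|\circ(vf)$ as functions of $y\in\mathbb R$. Given $\varepsilon>0$, write $vf=g_1+g_2$ with $\|g_1\|_1\le\varepsilon$ and $g_2\in L_2$. Young's inequality gives $\|J\|_2\le\varepsilon h^{-1/2}\|K\|_2+\|K\|_1\|g_2\|_2$, whence $\|J\|_2^2=o(1/h)$. Integrating in \eqref{eq:key},
\[
\|E[\hat f_h]-m\|_2^2=o\Big(\frac1{n^2h}\Big),\qquad
\int_{\mathbb R}\Var[\hat f_h(y)]\,dy=\frac{R(K)}{nh}\int\gamma\,r_{12}(w)+o\Big(\frac1{nh}\Big).
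\]
By Lemma \ref{lem:inv}, $\gamma\,r_{12}(w)$ tends pointwise to $\gamma$ and is dominated by $Cvf$, so its integral tends to $\mu c$. Finally, Taylor's formula gives
\[
h^{-2}(m-f)(y)=\int_{\mathbb R}\int_0^1u^2K(u)(1-s)f''(y-shu)\,ds\,du.
\]
This tends to $\frac12\mu_2(K)f''$ in $L_2$, by Minkowski's inequality, the continuity of translations in $L_2$ and dominated convergence. Adding the integrated squared bias and the integrated variance completes the proof.\qed

\section{Counterexamples for Remark \ref{rem:hyp}}

For $l\ge1$ let $\eta_l=4^{-l}$ and $T_l=[l,l+\eta_l^4]$, and let $f_l$ be a smooth density supported in $1+T_l$. For $\beta\in\{0,2\}$ set
\[
f=\sum_{l\ge1}2^{-l}f_l,\qquad K(u)=a\sum_{l\ge1}\eta_l^{\beta}\,\mathbf 1\{\eta_l|u|\in T_l\},
\]
with $a$ chosen so that $\int K=1$. The density $f$ is smooth, has finite mean and vanishes on $(-\infty,2]$, so all inverse moments are finite. The kernel is a bounded symmetric density with $\mu_2(K)\le2a\sum_l(l+1)^2\eta_l<\infty$. Take $y=1$ and $h=n^{-1/5}$. Along $n=4^{5l}$ we have $h=\eta_l$, and the $l$th terms alone give $m\ge ah^{\beta-1/2}$.

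If $\beta=0$, then \eqref{eq:exact} and the lower bound of Lemma \ref{lem:inv} give, along this subsequence,
\[
n\big(E[\hat f_h(1)]-m\big)\ge\int\kappa f(1-w)\ge\frac m2-\sup_{x\le2\mu}\gamma(x)\longrightarrow\infty.
\]
Hence \eqref{eq:mean} fails.

If $\beta=2$, then $uK(u)\to0$, so \eqref{eq:mean} holds and the bias is at least $ah^{3/2}-O(h^5)$ along the subsequence. But \eqref{eq:mse} would give $\textup{MSE}(h,1)=o(h^4)$, so it fails.

\end{document}
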